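# On the Sharpness of Cross-Entropy Turnpikes in Training ResNets

Claude

*Autonomous unpublished manuscript*

**Abstract.** ResNets trained optimally with a soft cross-entropy stage cost are known to spend all but $O(\varepsilon^{-2})$ layers within distance $\varepsilon$ of a subspace of steady states. This paper establishes two limits to improving that result, already for two classes and the activation $\tanh$. First, the order $\varepsilon^{-2}$ is attained. Second, the subspace cannot be replaced by a steady state, even one that depends on the data and the depth. For a bounded family of five-sample datasets, every globally optimal $N$-layer network has weights $o(1)$ and stays within $o(1)$ of the subspace, yet it travels a distance of at least $N/(\log N)^9$ along it. No network travels further than $O(N)$. We determine the optimal cost and the growth rate of the hidden states to leading order, and we locate the depth at which this motion sets in.

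**Keywords:** Optimal control · Turnpike property · Deep learning · Label smoothing · Lower bounds

## 1 Introduction

Penalizing the loss in every hidden layer turns the training of a Residual Neural Network (ResNet) into an Optimal Control Problem (OCP) with a stage cost. Turnpike theory then indicates how many layers the trained network uses; see Geshkovski and Zuazua (2022) for a survey.

For stage costs that track prescribed target points, Faulwasser et al. (2024) bound the number of layers outside an $\varepsilon$-neighborhood of the target by $O(\varepsilon^{-2})$. Esteve-Yagüe et al. (2020, 2022) obtain exponential estimates under a stronger controllability hypothesis. Püttschneider and Faulwasser (2024) dispense with target points by using the cross-entropy with smoothed labels. Since the softmax ignores a common shift of the logits, their turnpike is an unbounded affine subspace of steady states, and their bound is again $O(\varepsilon^{-2})$. They read the layers near this subspace as layers in which the data have come to rest. Püttschneider et al. (2025, 2026) extend the approach to standard architectures and early exits. All of these results are upper bounds.

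Two kinds of unbounded motion in turnpike problems are known. With hard labels the logits diverge because the loss has no minimizer (Püttschneider et al., 2026), and label smoothing removes this effect. In velocity and linear turnpikes, some coordinates grow linearly, typically to meet a terminal constraint, but they do not act on the penalized coordinates (Faulwasser et al., 2019; Trélat, 2023). For linear-quadratic problems with a free terminal state, unobserved modes are irrelevant to the optimization (Pighin and Sakamoto, 2020).

In this paper, we prove that the bound $O(\varepsilon^{-2})$ is sharp and that optimal ResNets can travel along the subspace at almost the largest possible speed. The latter happens although the loss attains its minimum, the terminal state is free, and zero weights leave every state at rest. To our knowledge, neither lower bound was known.

The mechanism behind the motion is as follows. Layers with small weights act almost affinely on bounded data. Removing a non-affine error therefore requires large weights or large states. The mean of the logits is invisible to the loss, and inflating it by a factor $H$ has a cost proportional to $\log H$. The main work is to show that no other strategy is cheaper.

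Section 2 recalls the training problem. Section 3 treats the number of layers away from the turnpike, and Section 4 the motion along it. Section 5 extends the analysis to well-separated data, and Section 6 concludes.

## 2 Optimal Control and ResNet Training

### 2.1 The Training Problem and Its Turnpike

We use the setting of Püttschneider and Faulwasser (2024) with two classes. The features $x^1,\dots,x^D\in\mathbb R^2$ are propagated by
$$x^i_{k+1}=x^i_k+\tanh(A_kx^i_k+b_k),\qquad x^i_0=x^i. \tag{1}$$
The input $u_k$ collects the entries of $A_k$ and $b_k$, and $\mathbf x_k\in\mathbb R^{2D}$ is the stacked state.

The smoothed target gives probability $p_d\in(\frac12,1)$ to the label. The soft cross-entropy of a sample is the cross-entropy between this target and the softmax of its state, shifted to have minimum zero. Let $\tilde\ell(\mathbf x)$ be its average over the samples. For fixed $r>0$ and $\gamma\ge0$, the training OCP is
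$$V_N=\min_u J_N(u),\qquad J_N(u)=\sum_{k=0}^{N-1}\big(\tilde\ell(\mathbf x_k)+r\|u_k\|^2\big)+\gamma\tilde\ell(\mathbf x_N). \tag{2}$$
The minimum is attained because $J_N$ is continuous and coercive. Let $\mathbb X^\star$ be the zero set of $\tilde\ell$, let $\mathbb Z^\star=\mathbb X^\star\times\{0\}$, and put
$$\hat{\mathcal Q}_\varepsilon=\{0\le k<N \mid \operatorname{dist}(\mathbf x_k,\mathbb X^\star)>\varepsilon\}.$$

**Assumption 1 (Exponential reachability).** For given $\beta>0$ and $\rho\in[0,1)$, some input sequence yields $\operatorname{dist}((\mathbf x_k,u_k),\mathbb Z^\star)\le\beta\rho^k$ for all $k\ge0$.

**Proposition 2 (Püttschneider and Faulwasser, 2024, Section 4).** Under Assumption 1, optimal solutions satisfy $\#\hat{\mathcal Q}_\varepsilon\le C\varepsilon^{-2}$ for all $N$ and all $\varepsilon\in(0,1]$. The constant $C$ depends only on $\beta,\rho,D,p_d,r,\gamma$.

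Since $|\tanh|<1$, every trajectory also satisfies
$$\|\mathbf x_k-\mathbf x_0\|\le\sqrt{2D}\,k. \tag{3}$$
These are the two upper bounds that we will match.

### 2.2 Coordinates Adapted to the Turnpike

Write $x=(s+z,\,s-z)^\top$ and $Ax+b=(h+d,\,h-d)^\top$. From now on, samples are specified as pairs $(z,s)$. Then
$$\binom dh=M\binom zs+\tilde b,\qquad M=\begin{pmatrix}M^{zz}&M^{zs}\\M^{sz}&M^{ss}\end{pmatrix},\qquad \|u\|^2=\|M\|_F^2+2\|\tilde b\|^2,$$
where $M$ and $\tilde b$ are free. The dynamics (1) become
$$z^+=z+d\,\omega(d,h),\qquad s^+=s+h\,\omega(h,d),\qquad \omega(d,h)=\frac12\int_{-1}^1\operatorname{sech}^2(h+td)\,dt. \tag{4}$$
The function $\omega$ is smooth and even in each variable. It satisfies
$$0<\omega\le1,\qquad 1-\omega\le(|d|+|h|)^2,\qquad |\partial_d\log\omega|,\ |\partial_h\log\omega|\le2. \tag{5}$$
A layer with $d=0$ only adds $\tanh h$ to $s$. A layer with $h=0$ only adds $\tanh d$ to $z$.

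Let $\zeta=\frac12\log\frac{p_d}{1-p_d}$. The loss vanishes on the line $z=\zeta$ for class 1 and on $z=-\zeta$ for class 2. Let $e\in\mathbb R^D$ collect the deviations of the $z^i$ from these values. With $\kappa=2p_d(1-p_d)/D$, Taylor expansion at $e=0$ and convexity give
$$\operatorname{dist}(\mathbf x,\mathbb X^\star)=\sqrt2\|e\|,\qquad \tilde\ell=\kappa\|e\|^2\big(1+O(\|e\|)\big),\qquad \tilde\ell\gtrsim\min\{\|e\|,\|e\|^2\}. \tag{6}$$

All our datasets have a single sample in class 2. Suppose that class 1 lies on its line, and that this sample satisfies $z\le\zeta-c$ and $|z+\zeta|\le1-c$ for some $c>0$. Then a layer $h=0$, $d=t(z-\zeta)$ steers the data to $\mathbb X^\star$, where $|t|\le C(c)|z+\zeta|$. We call it the *restoring layer*.

Our datasets depend on a parameter $\eta>0$, which is always taken sufficiently small. The symbols $O(\cdot)$, $\lesssim$ and $o(1)$ refer to $\eta\to0$ and are uniform in $k$, $N$ and the inputs considered.

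## 3 The Number of Layers Away from the Turnpike

Adding a constant to all $s^i$ does not change the loss. It can nevertheless make training as slow as Proposition 2 allows.

**Proposition 3 (Sharpness of the cardinality bound).** There are $\beta$, $\rho$ and $c>0$ with the following property. For every small $\varepsilon>0$, some three-sample dataset satisfies Assumption 1 with these $\beta,\rho$, and for $N\le c\,\varepsilon^{-2}$ all its optimal solutions satisfy $\#\hat{\mathcal Q}_\varepsilon=N$.

*Proof.* Put $\eta=3\varepsilon$ and $S=\eta^{-12}$. Class 1 consists of $(\zeta+\eta,S)$ and $(\zeta,S)$, and class 2 of $(-\zeta,S)$.

The layer $h=0$, $d=-\eta^{-1}\operatorname{artanh}(\eta)(z-\zeta)$ puts class 1 on its line. It moves the third sample by $\tanh(2\zeta)+o(1)$, and $\tanh(2\zeta)<\min\{1,2\zeta\}$. With the restoring layer, $\mathbb X^\star$ is reached in two steps with bounded inputs. Hence Assumption 1 holds with constants independent of $\eta$.

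Let $N\le c_0\eta^{-2}$, where $c_0$ is small and $\eta^2\le c_0$. Comparison with $u=0$ shows that optimal solutions satisfy
$$\sum_{k<N}\big(\|u_k\|^2+\|e_k\|^2\big)\lesssim c_0.$$

Each component of the residual has the form $\tanh(w_1z+w_2s+w_3)$ with $|w_j|\lesssim\|u_k\|$. Since $|s^i_k-S|\le\eta^{-2}$, replacing $s^i_k$ by $S$ changes it by at most $\eta^4$. For $|w_2|\le\eta^6$, this follows from Lipschitz continuity. Otherwise both arguments have the same sign and modulus at least $\eta^{-6}/2$. Therefore
$$z^i_{k+1}=F_k(z^i_k)+O(\eta^4),\qquad F_k'=1+O(\|u_k\|),\qquad F_k''=O(\|u_k\|^2),$$
with one scalar function $F_k$ for all three samples.

We now apply the classical bounded distortion argument of one-dimensional dynamics. As long as $z_k^1-z_k^2\ge\eta/2$, the mean value theorem shows that one layer changes
$$\log\frac{z^1_k-z^2_k}{z^2_k-z^3_k}$$
by $O(\|u_k\|^2+\eta^3)$. These changes sum to $O(c_0)$, and $z_k^2-z_k^3=2\zeta+O(\sqrt{c_0})$. For small $c_0$, induction gives $z^1_k-z^2_k\ge\eta/2$ for all $k<N$. Thus $\sqrt2\|e_k\|\ge\eta/2>\varepsilon$. ∎

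## 4 Motion Along the Turnpike

From here on, all features are bounded uniformly in $\eta$, and $\|e_0\|=\sqrt2\,\eta$. We set
$$L=\log\frac1\eta,\qquad W=\eta L,\qquad a=\eta\sqrt{2\kappa/r},\qquad K=\frac La.$$
By (6), the initial loss is $ra^2(1+O(\eta))$. The *expansion factor* $H$ will be chosen with $\eta^{-1/4}\le H=o(1/\eta)$.

### 4.1 The Cost of Expansion

**Lemma 4 (Expansion).** Suppose that $\|e\|=\sqrt2\,\eta$ and $|s^i|\le2$ for all $i$. Then $\lceil a^{-1}\log H\rceil$ layers with $d=0$, $h=as$ leave $e$ unchanged and multiply each $s^i$ by $(1+o(1))H$. Their stage costs sum to $2ra\log H+O(\eta)$.

*Proof.* One layer multiplies $s$ by $1+a+O(a^3s^2)$. Since $|s_k|\le2(1+a)^k$, the error terms sum to $O(a^2H^2)=o(1)$. Each layer costs $2ra^2+O(\eta^3)$. ∎

**Definition 5 (Inexpensive inputs and progress).** Fix a sufficiently large constant $C_0$. An input is *inexpensive* if $J_N(u)\le2ra\log H+C_0\eta$. It *makes progress at* $n$ if $n\le N-1$ is the first index with $\|e_n\|\le(1-1/L)\|e_0\|$.

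**Lemma 6 (Budget).** If an inexpensive input makes progress at $n$, then
$$\sum_{k<n}\big(a^2+\|u_k\|^2\big)\le2a\big(\log H+O(1)\big),\qquad \sum_{k<n}\|u_k\|\le\log H+O(1). \tag{7}$$
Moreover, the numbers $\nu_k=\|u_k\|+\|e_k\|+\|e_{k+1}\|$ satisfy
$$\sum_{k<n}\nu_k^2\lesssim W. \tag{8}$$
For fixed $\delta>0$ and $N\ge(2+\delta)a^{-1}\log H$, every inexpensive input makes progress.

*Proof.* Estimate (8) follows from $J_N\lesssim W$ and (6). Before progress is made, the loss in each layer is at least $ra^2(1-3/L)$. This proves the last assertion and gives $n\lesssim L/a$. It also gives
$$\sum_{k<n}\big(a^2+\|u_k\|^2\big)\le \frac{J_N}r+\frac{3na^2}L,$$
which is the first part of (7). The second part follows from $2a\|u_k\|\le a^2+\|u_k\|^2$. ∎

### 4.2 A Dataset with Five Samples

For the rest of Section 4, put
$$\xi=\eta^{1/2}L^7,\qquad H=\eta^{-1}L^{-6},\qquad c_1=\cosh^2 1.$$
We have $c_1\omega(0,1)=1$ and $\partial_h\omega(0,1)\ne0$, and $\omega$ is even in $d$. The implicit function theorem therefore gives $\psi=O(\eta^2)$ with $c_1\omega(c_1\eta,1+c_1\psi)=1$. Samples $1,\dots,5$ are
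$$(\zeta+\eta,\psi+\eta),\quad(\zeta-\eta,\psi-\eta),\quad(\zeta,\xi),\quad(\zeta,1),\quad(-\zeta,1). \tag{9}$$
The first four belong to class 1 and the last to class 2.

Only the first two samples have a nonzero loss. Samples 3 and 4 obstruct a shear that would align this pair with its line, and sample 5 obstructs a contraction in $z$. The shift $\psi$ is needed only for the next lemma.

**Lemma 7 (Reachability).** A single two-layer network, independent of $\eta$, steers all datasets (9) to $\mathbb X^\star$. In particular, Assumption 1 holds with common constants and a common input.

*Proof.* Take $d=-c_1(z-\zeta)$ and $h=1+c_1(s-z+\zeta)$. This layer multiplies $z-\zeta$ by $1-c_1\omega(d,h)$, so by the choice of $\psi$ it puts class 1 on its line. At sample 5 we have $d>0$ and $h-d=1+c_1$, hence $c_1\omega<1$. Its displacement lies in $(0,\min\{1,2\zeta\})$ and is independent of $\eta$. The restoring layer completes the network. ∎

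The cost of this network does not tend to zero with $\eta$. A long detour is much cheaper.

**Lemma 8 (Upper bound on the cost).** For the dataset (9) and $N\ge K$, we have $V_N\le2ra\log H+O(\eta)$.

*Proof.* Use one layer to subtract $\psi$ from every $s^i$, and then apply Lemma 4. Now $s^2=-s^1$ and $s^5=s^4$. Up to factors $1+o(1)$,
$$s^1=\eta H,\qquad s^3=\xi H=\eta^{-1/2}L,\qquad s^4=H.$$
Apply three further layers $h=a_js$, $d=t_js$, where
$$(a_1,a_2,a_3)=\Big(4\sqrt\eta,\ \frac1{\xi H},\ 0\Big),\qquad |t_1|\le\frac2H,\quad|t_2|\le\frac{\eta^2}{\xi H},\quad|t_3|\le\frac{\eta^3}H.$$
They change each $s^i$ by a factor $1+o(1)$. Their increments are odd functions of $s$ alone, so $e^2=-e^1$ and $e^5=e^4$ persist. Using (4), and $|d\,\omega(d,h)|\le \exp(-2(h-|d|))$ for large $h$, we find the following increments of $z$.

| | Layer 1 | Layer 2 | Layer 3 |
|---|---|---|---|
| Sample 1 | $(1+o(1))\,t_1\eta H$ | $O(\eta^2)$ | $O(\eta^3)$ |
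| Sample 3 | $O(\eta^7)$ | $(c_1^{-1}+o(1))\,t_2\xi H$ | $O(\eta^3)$ |
| Sample 4 | $O(\eta^7)$ | $O(\eta^7)$ | $(1+o(1))\,t_3H$ |

Before these layers, $(e^1,e^3,e^4)=(\eta,0,0)$. Afterwards, the $j$-th component of this vector has opposite signs on the two faces of the parameter box on which $t_j$ is extremal. By the Poincaré–Miranda theorem (Kulpa, 1997), a continuous map with this property has a zero in the box. For these parameters we reach $e=0$. The three layers cost $O(\eta)$, and we continue with $u=0$. Fewer than $K$ layers have been used. ∎

### 4.3 Necessity of the Expansion

To exclude other strategies, we track a quantity that is insensitive to shears. For vectors $y=(y^z,y^s)$ and $g=(g^z,g^s)$ with $g^s\ne0$, define the *offset*
$$\pi(y,g)=y^z-\lambda g^z,\qquad\lambda=y^s/g^s.$$

**Lemma 9 (Evolution of the offset).** Let $y_+=(I+B)y+f_y$ and $g_+=(I+B)g+f_g$, with $g_+^s\neq0$. Put $f=f_y-\lambda f_g$ and $\tau=g_+^z/g_+^s$. Then
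$$\pi(y_+,g_+)=(1+B^{zz}-\tau B^{sz})\,\pi(y,g)+f^z-\tau f^s.$$

*Proof.* We have $y_+-\lambda g_+=(I+B)(\pi(y,g),0)^\top+f$. Apply the linear functional $(z,s)\mapsto z-\tau s$, which vanishes at $g_+$. ∎

For a given input, let $\alpha_k=M_k^{ss}$. We measure the accumulated expansion, contraction and net growth by
$$P_k=\exp\sum_{j<k}\max\{\alpha_j,0\},\qquad E_k=\exp\sum_{j<k}\max\{-\alpha_j,0\},\qquad G_k=\frac{P_k}{E_k}.$$

**Lemma 10 (Progress requires expansion).** For the dataset (9), let an inexpensive input make progress at $n$. Then $G_k\lesssim\|\mathbf x_k\|\lesssim LP_k$ for $k\le n$. Moreover, there is $k_*<n$ with
$$G_{k_*}\gtrsim HL^{-3/2},\qquad\|\mathbf x_{k_*+1}-\mathbf x_{k_*}\|_\infty\ge1-o(1).$$

*Proof.* Put $E=E_n$, $R_k=LP_k$ and $w_k=\min\{1,\nu_kR_k\}$. By (7), $P_nE\lesssim H$. We will repeatedly use (8) together with
$$G_k^{-1}\le E,\qquad G_kE\lesssim H,\qquad R_k/G_k\le LE,\qquad R_kE\lesssim LH,\qquad WH=L^{-5}. \tag{10}$$
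Note also that in a layer $k<n$, every $z^i$ changes by at most $\nu_k$.

Let $v,g,m,q$ be the differences, in $(z,s)$ coordinates, between samples $1,3,4,5$, respectively, and sample 2.

*Step 1: The $s$-coordinates.* By (4),
$$|s^i_{k+1}|\le(1+\max\{\alpha_k,0\})|s^i_k|+O(\|u_k\|).$$
With (7), this gives $\|\mathbf x_k\|\lesssim R_k$. All pre-activations are therefore $O(\nu_kR_k)$, and $\tanh'=1+O(w_k)$ between them. For any difference $y$ of two samples,
$$y^s_{k+1}=y^s_k+(M_ky_k)^s+O(w_k\nu_k\|y_k\|). \tag{11}$$

For $y\in\{v,g,m\}$ we have $|y^z_k|\lesssim\nu_k$, so
$$y^s_{k+1}=\big(1+\alpha_k+O(\nu_k^2R_k)\big)y^s_k+O(\nu_k^2).$$
Since $\sum_{k<n}\nu_k^2R_k\lesssim L^{-4}$, solving this recursion yields
$$y_k^s=G_k\big((1+o(1))y_0^s+O(WE)\big),\qquad k\le n. \tag{12}$$
In particular, $|v_k^s|\lesssim G_kWE$ and $m_k^s=(1+o(1))G_k$. The latter gives $\|\mathbf x_k\|\gtrsim G_k$.

In both applications of Lemma 9 below, the second row of $B$ is that of $M_k$. The $s$-components of the errors are then given by (11).

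*Step 2: No net contraction in $z$.* We claim that
$$\Big|\sum_{j<k}M_j^{zz}\Big|\lesssim L^{-3/2}\qquad\text{for all }k\le n. \tag{13}$$
Apply Lemma 9 to $(q_k,m_k)$. Take the first row of $B$ to be that of $M_k$ if $\nu_kR_k\le1$, and zero otherwise.

In the first case, $1/\omega=1+O(\nu_kR_k)$ by (5). Since $|d\,\omega|\le\nu_k$, it follows that $d\,\omega=d+O(\nu_k^2R_k)$ at every sample. In the second case, $|d\,\omega|\le\nu_k\le\nu_k^2R_k$. In both cases, the $z$-components of the errors and the difference $B^{zz}-M_k^{zz}$ are $O(\nu_k^2R_k)$.

Here $|\lambda|\lesssim R_k/G_k\le LE$ and $|\tau|\lesssim\nu_k/G_k$. Consequently,
$$|f^z|\lesssim\nu_k^2L^2H,\qquad |f^s|\lesssim w_k\nu_k(R_k+LE\nu_k)\le\nu_kR_k(1+LE\nu_k^2)\lesssim\nu_kR_k,$$
and thus $|\tau f^s|\lesssim\nu_k^2LE$.

Let $t_k=\pi(q_k,m_k)+2\zeta$. Then $t_0=0$, and $|t_k|\lesssim LE\nu_k$ for $k<n$. As long as $|t_k|\le1$, Lemma 9 gives
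$$t_{k+1}-t_k=-2\zeta M_k^{zz}+O(\nu_k^2L^2H). \tag{14}$$
Using $|t_kM_k^{zz}|\lesssim\nu_k^2LE$ and $\nu_k^2L^2H\le1$, we deduce that $t_{k+1}^2-t_k^2\lesssim\nu_k^2L^2H$. By induction, $t_k^2\lesssim WL^2H=L^{-3}$ for all $k\le n$. Summing (14) proves (13).

*Step 3: The offset of the first pair.* Let $(\bar g,\bar\xi)$ be either $(m,1)$ or $(g,\xi)$. We claim that
$$\theta:=WE/\bar\xi\le L^{-3}\quad\Longrightarrow\quad\|M_k\bar g_k\|>1\ \text{ for some }k<n. \tag{15}$$
Suppose instead that $\theta\le L^{-3}$ and $\|M_k\bar g_k\|\le1$ for all $k<n$. By (12), $\bar g^s_k=(1+o(1))\bar\xi G_k$. Also $\|v_k\|\lesssim\nu_k+WH$, so $\|M_kv_k\|\le1$.

Apply Lemma 9 to $\pi_k=\pi(v_k,\bar g_k)$. Let $d,\omega$ be the values at sample 2, and take the first row of $B$ to be $\omega$ times that of $M_k$. Then $B^{zz}=M_k^{zz}+O(\nu_k^2R_k)$.

For $y\in\{v,\bar g\}$, let $d',\omega'$ be the values at the other endpoint of $y$. The increment of $y^z$ is
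$$d'\omega'-d\,\omega=\omega\,(d'-d)+d'\omega'\,(1-\omega/\omega').$$
The first term equals $(By_k)^z$. In the second term, $|d'\omega'|\le\nu_k$. Since $\|M_ky_k\|\le1$, (5) gives $|1-\omega/\omega'|\lesssim\|M_ky_k\|$. Hence the $z$-component of the error is $O(\nu_k^2\|y_k\|)$. This holds even if the layer is saturated at sample 2.

Now $|\lambda|\lesssim\theta$ and $|\tau|\lesssim\nu_k/(\bar\xi G_k)$. The quantity $Y=\|v_k\|+|\lambda|\|\bar g_k\|$ satisfies both
$$Y\lesssim\nu_k+WH\lesssim L^{-5}\qquad\text{and}\qquad Y\lesssim|\pi_k|+\theta(\bar\xi G_k+\nu_k).$$
The first bound gives $|f^z|\lesssim\nu_k^2L^{-5}$. Since
$$\frac{w_k\nu_k}{\bar\xi G_k}\le\frac{\nu_k^2LE}{\bar\xi}\lesssim L\theta\le1,$$
the second bound gives
$$|\tau f^s|\lesssim\frac{w_k\nu_k^2\,Y}{\bar\xi G_k}\lesssim\nu_k^2\frac E{\bar\xi}|\pi_k|+\nu_k^2\theta.$$
Altogether,
$$\pi_{k+1}=\Big(1+M_k^{zz}+O\big(\nu_k^2(R_k+E/\bar\xi)\big)\Big)\pi_k+O(\nu_k^2L^{-3}).$$

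By (8), (10) and (13), every product of consecutive multipliers is $1+O(L^{-3/2})$. The additive errors sum to $O(\eta L^{-2})$. As $\pi_0=2\eta(1+O(\theta))$, we obtain
$$\pi_n=2\eta\big(1+O(L^{-3/2})\big).$$
However, progress at $n$ implies
$$|\pi_n|\le\big(\sqrt2+O(\theta)\big)\|e_n\|\le2\eta\big(1-L^{-1}+O(L^{-3})\big).$$
This contradiction proves (15).

*Step 4: Two applications of (15).* Since $WE\lesssim L^{-5}$, the claim applies to $m$. As $\|M_k\|\lesssim\sqrt W$, it gives $P_n\gtrsim W^{-1/2}$. This expansion uses up part of the budget $P_nE\lesssim H$, so
$$E\lesssim H\sqrt W,\qquad WE/\xi\lesssim L^{-11}.$$

The claim therefore also applies to $g$, and $\|M_{k_*}g_{k_*}\|>1$ for some $k_*<n$. The component $g^z$ contributes only $O(W)$ to this product. Hence the second column of $M_{k_*}$ has norm $\gtrsim1/(\xi G_{k_*})$. It follows that
$$G_{k_*}\gtrsim\frac1{\xi\sqrt W}=HL^{-3/2},\qquad\|M_{k_*}m_{k_*}\|\gtrsim\frac1\xi.$$
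By the second estimate, a pre-activation at sample 2 or sample 4 has modulus $\gtrsim1/\xi$. The corresponding component of the state changes by $1-o(1)$ in modulus. ∎

### 4.4 The Optimal Solutions

We can now state the main result. Recall that $K=\sqrt{r/(2\kappa)}\;\eta^{-1}\log(1/\eta)$.

**Proposition 11 (Motion along the turnpike).** Fix $\delta\in(0,1)$. For the dataset (9) and small $\eta$, every optimal solution of OCP (2) has the following properties.

1. For all $N$ and all $k<N$, we have $\operatorname{dist}((\mathbf x_k,u_k),\mathbb Z^\star)\lesssim\sqrt{\eta L}$.

2. If $N\ge(2+\delta)K$, then $V_N=(1+o(1))\sqrt{8\kappa r}\,\eta L$. There is a layer $k_*=(1+o(1))K$ such that, for all $k\le k_*$,
$$\log\|\mathbf x_k\|=ak+O\big(\sqrt{L\log L}\big),\qquad \operatorname{dist}(\mathbf x_k,\mathbb X^\star)>\eta. \tag{16}$$
At this layer,
$$\|\mathbf x_{k_*}\|\gtrsim\frac K{(\log K)^{17/2}},\qquad\|\mathbf x_{k_*+1}-\mathbf x_{k_*}\|_\infty\ge1-o(1). \tag{17}$$

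3. If $N\le(2-\delta)K$, then $\max_k\|\mathbf x_k\|\le \exp(O(\sqrt L))=K^{o(1)}$.

*Proof.* We have $V_N\lesssim W$, by Lemma 8 if $N\ge K$ and by the zero input otherwise. Together with (6), this proves assertion 1.

Consider any inexpensive input that makes progress, and take $k_*$ from Lemma 10. That lemma gives (17). With (7), it also gives
$$\sum_{j<k_*}\alpha_j=\log G_{k_*}=\log H+O(\log L).$$
Subtracting $2a$ times this identity from the first part of (7) yields
$$\sum_{j<k_*}(\alpha_j-a)^2\lesssim a\log L.$$
Since $k_*\lesssim L/a$, the Cauchy–Schwarz inequality gives $\sum_{j<k_*}|\alpha_j-a|\lesssim\sqrt{L\log L}$. Thus both $\log G_k$ and $\log P_k$ equal $ak+O(\sqrt{L\log L})$ for $k\le k_*$. This proves the first part of (16) and $k_*=(1+o(1))K$. The second part of (16) holds because $k_*<n$. Furthermore,
$$J_N\ge r(1-3/L)\sum_{j<k_*}(a^2+\alpha_j^2)\ge(2-o(1))raL=(2-o(1))ra^2K. \tag{18}$$

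If $N\ge(2+\delta)K$, optimal inputs are inexpensive by Lemma 8 and make progress by Lemma 6. This proves assertion 2.

If $N\le(2-\delta)K$, the zero input gives $V_N\le(N+\gamma)ra^2(1+O(\eta))$. Optimal inputs are thus inexpensive, and by (18) they cannot make progress. Their losses sum to at least $Nra^2(1-3/L)$, which leaves $\sum_k\|u_k\|^2\lesssim\eta$. Hence $\sum_k\|u_k\|\lesssim\sqrt L$. Assertion 3 now follows from
$$1+\|\mathbf x_{k+1}\|\le\big(1+O(\|u_k\|)\big)\big(1+\|\mathbf x_k\|\big), \tag{19}$$
which holds for every input by (1). ∎

**Corollary 12 (No bounded turnpike).** For each large $N$, choose $\eta$ in (9) such that $N=3K$. Then every optimal solution satisfies
$$\frac N{(\log N)^9}\le\max_{k\le N}\|\mathbf x_k-\mathbf x_0\|\le\sqrt{10}\,N.$$
Moreover, for each $\mu\in(0,1)$ there is $c_\mu>0$ such that, for large $N$, every set of diameter at most $N^\mu$ misses at least $c_\mu N$ of the states $\mathbf x_0,\dots,\mathbf x_{N-1}$. The set may depend on the data, the depth and the solution.

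*Proof.* The first assertion follows from (17) and (3). For the second, let $\mu'=(1+\mu)/2$. By (16), the states with $k\le\mu K$ have norm at most $N^{\mu+o(1)}$. Those with $\mu'K\le k\le k_*$ have norm at least $N^{\mu'-o(1)}$. A set of diameter at most $N^\mu$ cannot meet both groups. ∎

**Remark 13 (Cropping).** Proposition 11 does not conflict with cropping at a fixed tolerance on the training loss, since this loss is small in every layer. It shows that small weights and a small loss do not certify that the hidden states are near an equilibrium. Layer $k_*$ has weights $o(1)$, yet it moves a component of the state almost as far as any $\tanh$ layer can. Exact optimality is not essential: the proof of (16) and (17) applies to every input with cost $V_N+O(\eta)$.

## 5 Extension to Well-Separated Data

Three samples in (9) merge as $\eta\to0$. We now show that unbounded motion also occurs for samples at distances of order one. With $\eta'=\eta/\sqrt3$, consider
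$$(\zeta+\eta',-1),\quad(\zeta-2\eta',0),\quad(\zeta+\eta',1),\quad(-\zeta,0), \tag{20}$$
where only the last sample belongs to class 2. Again $\|e_0\|=\sqrt2\,\eta$. We define $a$ and $K$ as before, now with $D=4$, and set $H=\eta^{-1/4}$.

**Proposition 14 (Separated data).** The datasets (20) satisfy Assumption 1 with common constants. For $N\ge K$, every optimal solution satisfies
$$\max_{k<N}\operatorname{dist}((\mathbf x_k,u_k),\mathbb Z^\star)\lesssim\sqrt{\eta L},\qquad\max_{k<N}\|\mathbf x_k\|\ge\eta^{-1/4}L^{-2},\qquad\#\hat{\mathcal Q}_\eta\gtrsim\eta^{-1}L.$$

*Proof.* Apply Lemma 4, followed by the layer $h=\sqrt\eta\,s$, $d=t$. At the two outer samples, $|h|=h_0=(1+o(1))\eta^{1/4}$. For $t=O(\sqrt\eta)$, their displacement in $z$ relative to the middle sample is
$$t\big(\omega(t,h_0)-\omega(t,0)\big)=-(1+o(1))\,t\sqrt\eta.$$
By the intermediate value theorem, this equals $-3\eta'$ for some such $t$. A layer with $h=0$ and constant $d=O(\sqrt\eta)$ then puts class 1 on its line, and the restoring layer yields $e=0$. Hence $V_N\le2ra\log H+O(\eta)$, which gives the first estimate. The same three layers without the expansion, with $h=s$ and $t=O(\eta)$ in the first of them, verify Assumption 1.

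By Lemma 6, an optimal input makes progress at some $n$. Suppose that $\|\mathbf x_k\|\le R:=\eta^{-1/4}L^{-2}$ for all $k<n$. Let $X_k\in\mathbb R^{4\times3}$ have rows $(z^i_k,s^i_k,1)$. Then
$$X_{k+1}=X_k(I+U_k)+F_k,\qquad\|U_k\|\le\|u_k\|,$$
where $F_k$ has rows $(d\,\omega(d,h)-d,\ h\,\omega(h,d)-h,\ 0)$. We have $|d|+|h|\lesssim\nu_kR=o(1)$ and $|d\,\omega(d,h)|\le\nu_k$. By (5), the first two columns of $F_k$ are $O(\nu_k^3R^2)$ and $O(\nu_k^3R^3)$. By (7) and (8), the smallest singular value of $X_k$ for $k\le n$ is at least
$$c\prod_{j<k}(1-\|u_j\|)-O(W^{3/2}R^3)\gtrsim\eta^{1/4}.$$

Let $\Delta_k$ be the distance from $\bar z=(\zeta,\zeta,\zeta,-\zeta)^\top$ to the range of $X_k$. Write the projection of $-e_{k+1}$ onto the range of $X_{k+1}$ as $X_{k+1}y$, so that $\|y\|\lesssim\nu_k\eta^{-1/4}$. With $\hat y=(1,0,0)^\top+y$, the projection of $\bar z$ is $X_{k+1}\hat y$. Since $(X_{k+1}-F_k)\hat y$ lies in the range of $X_k$,
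$$\Delta_k-\Delta_{k+1}\le\|F_k\hat y\|\lesssim\nu_k^3R^2+\nu_k^4R^3\eta^{-1/4}.$$
Summation gives
$$\Delta_0-\Delta_n\lesssim W^{3/2}R^2+W^2R^3\eta^{-1/4}\lesssim\eta L^{-5/2}.$$

On the other hand, $e_0$ is orthogonal to $\bar z$ and to the last two columns of $X_0$. These three vectors are fixed and linearly independent, so $\Delta_0=(1-O(\eta^2))\|e_0\|$. Also $\Delta_n\le\|e_n\|\le(1-1/L)\|e_0\|$. Thus $\Delta_0-\Delta_n\gtrsim\eta/L$, a contradiction. This proves the second estimate, with the excursion occurring before layer $n$.

Finally, (19) now gives $\sum_{k<n}\|u_k\|\gtrsim L$. By (8) and the Cauchy–Schwarz inequality, $n\gtrsim L^2/W=L/\eta$. All $k<n$ belong to $\hat{\mathcal Q}_\eta$. ∎

Table 1 compares the lower bounds with the known upper bounds.

**Table 1:** Worst-case behavior of optimal $\tanh$ ResNets for fixed reachability constants.

| Family of datasets | Layers outside the $\varepsilon$-neighborhood | Distance traveled in $N$ layers |
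|---|---|---|
| Any (Proposition 2 and (3)) | $O(\varepsilon^{-2})$ | $O(N)$ |
| Unbounded (Proposition 3) | $\gtrsim\varepsilon^{-2}$ | – |
| Bounded (Proposition 11, Corollary 12) | $\gtrsim\varepsilon^{-1}\log(1/\varepsilon)$ | $\ge N/(\log N)^9$ |
| Bounded and separated (Proposition 14) | $\gtrsim\varepsilon^{-1}\log(1/\varepsilon)$ | $\ge N^{1/4-o(1)}$ |

## 6 Conclusions

This work has identified two limits of the turnpike result for the soft cross-entropy. Exponential reachability implies no better rate than $\varepsilon^{-2}$. Up to a logarithmic factor, it also implies no restriction on the motion along the turnpike beyond the trivial one, even for bounded data that a fixed two-layer network fits exactly. Optimal networks exploit the shift invariance of the softmax to reach the nonlinear range of the activation with small weights.

Our lower bounds are worst-case statements over families of initial conditions, as is usual for the turnpike property. We have not shown that the motion can be unbounded as $N\to\infty$ for one fixed dataset. The exact worst-case number of layers for bounded families also remains open; it lies between $\varepsilon^{-1}\log(1/\varepsilon)$ and $\varepsilon^{-2}$. Residual blocks with two weight matrices require a separate analysis, because expansion has a different cost there.
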